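# Teaching Finite Automata via Best-Case Counterexamples: Optimal Query Complexity in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many counterexamples a helpful teacher needs in order to teach a deterministic finite automaton (DFA) to a learner who asks equivalence queries. Kumar, Chen, and Singla introduced the teaching dimension of this paradigm (LwEQ-TD) and left its value for automata open. For $s$ states, $k\ge2$ letters, and learners with a global ranking, we show that it equals $(k-1+o(1))\,s\log_2 s$. Our main result is that this optimum is attained in deterministic polynomial time. We construct one ranking of all regular languages whose most preferred consistent DFA can be computed from any sample. Under this ranking, every $s$-state target is taught with at most $(k-1)s\log_2 s+4s$ counterexamples. The best previous bound for an efficient learner was quadratic in $s$, and we prove that a quadratic number is unavoidable for learners who prefer smaller automata. As a consequence, DFAs have polynomial-time characteristic samples of $\Theta(ks\log s)$ words. This is optimal and improves on the $O(ks^2)$ words of Gold's algorithm and RPNI.

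## 1 Introduction

In the learning-with-equivalence-queries (LwEQ) paradigm, a learner proposes hypotheses and receives a counterexample to each wrong one. Finite automata are the classical hypothesis class for this paradigm [1], and their difficulty depends on who picks the counterexamples. With worst-case counterexamples, polynomially many queries do not suffice [2]. With random counterexamples, $O(s\log s)$ queries suffice in expectation for $s$-state binary DFAs [3]. However, that learner computes over the whole class, and an efficient one for arbitrary distributions would break standard cryptographic assumptions [4].

Kumar, Chen, and Singla [5] studied the third case, in which the teacher picks best-case counterexamples. They defined the corresponding teaching dimension, LwEQ-TD, and showed that it is constant for several geometric and Boolean classes. They asked for its value on DFAs, nondeterministic automata (NFAs), and context-free grammars (CFGs), and suggested short counterexamples as a route to upper bounds.

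For DFAs, earlier work offered either few counterexamples or efficient computation. A halving learner needs $O(ks\log s)$ lexicographically smallest counterexamples, but is not known to be efficient. The best polynomial-time learners we know of use on the order of $ks^2$ examples, whether these arrive as counterexamples [7] or in a batch [8, 9]. We close this gap, including the leading constant. Table 1 compares the bounds, and our contributions are as follows.

I. We construct a ranking of the regular languages whose learner runs in polynomial time and is taught any $s$-state DFA with at most $(k-1)s\log s+4s$ counterexamples. The learner need not know $s$, and all its queries have at most $s$ states. (see Section 3)

II. We show that no global ranking improves the leading term, even with unlimited computation, improper queries, and membership queries. Rankings that prefer fewer states need $\Omega(s^2)$ counterexamples. (see Section 4)

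III. We derive characteristic samples of optimal order and an optimal mistake bound for predicting a regular language. We also give the order of LwEQ-TD for NFAs and CFGs. (see Section 5)

| Learner | Number of examples | Polynomial time |
|---|---|---|
| Gold [8], RPNI [9] (batch) | $O(ks^2)$ | yes |
| Ibarra–Jiang [6] | $O(ks^3)$ | yes |
| Birkendorf–Böker–Simon [7] | $ks^2$ | yes |
| Halving [7] | $(1+o(1))\,ks\log s$ | not known |
| **This work** | $(k-1)s\log s+4s$ | **yes** |
| Lower bound for global rankings | $(k-1)s(\log s-\log\log s-2)$ | – |

Table 1: Teaching an $s$-state DFA over $k$ letters. All logarithms are base 2.

### 1.1 Background and Related Work

**Learning automata from smallest counterexamples.** Ibarra and Jiang [6] showed that smallest counterexamples make DFAs efficiently learnable. Porat and Feldman [10] studied the related setting of ordered examples. The closest work to ours is by Birkendorf, Böker, and Simon [7]. Besides the bounds in Table 1, they obtained an efficient $(1+o(1))ks\log s$ bound for the special case of leveled DFAs, whose inputs all have one length. They also proved a lower bound of $(1/4+o(1))ks\log s$ for smallest counterexamples. Our way of discovering states follows this line of work. The new parts are the rule for guessing transitions and its analysis.

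**Teaching in the learning-from-samples (LfS) paradigm.** For global rankings, LwEQ-TD equals the recursive teaching dimension [5], which is at most $\log|\mathcal H|$ for a finite class $\mathcal H$ [11]. This bound does not provide an efficient learner. Efficient teaching from samples is formalized by characteristic samples [8, 12, 13]. Our lower bounds apply the degree arguments of [11, 14] to a family of the kind that Ishigami and Tani used to compute the VC dimension of DFAs [15].

**Sequence prediction.** Predicting a symbol from earlier occurrences of its context is a standard idea in data compression [16]. Kosoy [17] recently gave efficient predictors for automatic and other repetitive sequences, with mistake bounds that grow polylogarithmically in the sequence length. Our charging argument is an entropy version of Hopcroft's smaller-half argument [18]. The sharp constant comes from the weak-type maximal inequality on a tree.

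## 2 Problem Setup

**Teaching framework.** Fix an ordered alphabet $A$ with $k\ge2$ letters. Instances are words in $A^*$, and $\varepsilon$ is the empty word. A hypothesis, or language, is a function $f:A^*\to\{0,1\}$. A sample is a finite set of words, each with one label. DFAs are complete, and $M(x)$ is the label that a DFA $M$ gives to $x$. The class $\mathrm{DFA}^k_s$ consists of the languages of DFAs with at most $s$ states.

**Order and rows.** We order words by length, and words of equal length lexicographically. Thus $u<u'$ implies $xuy<xu'y$. The successor of $x$ is $x^+$, and "below $x$" means on all words smaller than $x$.

The *row* of a word $w$ is $f_w(v)=f(wv)$. We view it as an infinite binary sequence by listing the suffixes $v$ in increasing order. Let $Q(f)$ contain the smallest word having each row. By the Myhill–Nerode theorem, $|Q(f)|$ is the number of states of the minimal DFA for $f$. We call this the number of states of $f$.

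**Learner model and query protocol.** Following [5], a *global learner* on a class $\mathcal H$ is given by a ranking $g:\mathcal H\to\mathbb R$. In each round it queries a hypothesis that minimizes $g$ among those consistent with the counterexamples so far. Ties are broken adversarially. The teacher returns a word on which the query and the target $f$ differ, labeled by $f$. Teaching ends when $f$ is the unique minimizer.

**Complexity of teaching.** The cost of a target is the number of counterexamples used by an optimal teacher. We write $\text{LwEQ-TD}(\mathcal H)$ for the cost of the hardest target under the best global ranking. In the notation of [5], this is $\text{LwEQ-TD}(\Sigma_{\text{global}})$.

For a learner that maps samples to languages, a sample $T$ of $f$ is *characteristic* if the learner outputs $f$ on every sample of $f$ that contains $T$.

## 3 An Efficient Learner with Optimal Query Complexity

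We first define a rule that predicts $f(x)$ from the labels below $x$. We then rank languages by where this rule errs. We think of $x$ as a time at which exactly the labels below $x$ are known.

**Definition 3.1 (Matching and novel words).** Let $\rho_x(w)$ be the part of the row of $w$ that is known at time $x$. It is the finite prefix of $f_w$ indexed by the suffixes $v$ with $wv<x$. A word $q$ *matches* $w$ at time $x$ if $q<w$ and $\rho_x(w)$ is a prefix of $f_q$. A word is *novel* at time $x$ if no word matches it. We write $Q_x$ for the set of novel words.

Since $qv<wv<x$, matching depends only on the labels below $x$. The word $\varepsilon$ is always novel. Any other novel word is smaller than $x$, because $\varepsilon$ would otherwise match it.

**Definition 3.2 (Prediction).** For $x\ne\varepsilon$, write $x=wv$, where $w$ is the shortest prefix of $x$ outside $Q_x$. Call $w$ the *owner* of $x$, and call $\kappa(x)=\rho_x(w)$ its *context*. Set $P_f(\varepsilon)=0$. For $x\neq\varepsilon$, define $P_f(x)$ as follows.

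1. If some nonempty word $y<x$ has $\kappa(y)=\kappa(x)$, then $P_f(x)=f(y)$ for the largest such $y$.
2. Otherwise $P_f(x)=f(qv)$, where $q$ is the smallest word that matches $w$ at time $x$.

In short, the rule repeats the label that it last saw in the same context.

**Definition 3.3 (Ranking).** The set of *mistakes* of $f$ is $\mathrm{Err}(f)=\{x: f(x)\ne P_f(x)\}$. With $\mathrm{ind}(x)$ denoting the number of words smaller than $x$, set
$$g(f)=\sum_{x\in\mathrm{Err}(f)}3^{-\mathrm{ind}(x)}.$$

At the first word where two languages differ, they receive the same prediction. The ranking $g$ prefers the language that agrees with this prediction. As an example, the language of even-length words over $\{a,b\}$ has mistakes $\{\varepsilon,a,aa\}$.

**Theorem 1.** *Consider the global learner with ranking $g$ on the class of all regular languages. Let $f$ be a target with $s$ states.*

1. *Every sample $Z$ has a unique most preferred consistent regular language $h_Z$. Its minimal DFA can be computed deterministically in time polynomial in $k$ and the total length of $Z$.*
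2. *For a sample $Z$ of $f$, we have $h_Z=f$ if and only if $Z$ contains every word of $\mathrm{Err}(f)$. Moreover,*
$$|\mathrm{Err}(f)|\ \le\ \log\frac{2^s s^{ks}}{(s-1)!}+s-1\ \le\ (k-1)s\log s+4s. \tag{1}$$
3. *A teacher who returns smallest counterexamples supplies exactly the words of $\mathrm{Err}(f)$. Every query then has at most $s$ states, and every counterexample has length at most $2s-2$. The whole interaction takes time polynomial in $k$ and $s$.*

By parts 2 and 3, smallest counterexamples are best-case counterexamples for this learner. By part 3, restricting the ranking to $\mathrm{DFA}^k_s$ leaves the interaction unchanged, so the bound holds for proper queries. The fraction in Eq. (1) is the usual counting bound for minimal $s$-state DFAs. The efficient learner is therefore within $s$ of the guarantee that this count gives for halving.

The proof, in Appendix B, rests on three ideas. First, a correct prediction never creates a novel word. Following the predictions forever therefore produces a small DFA, which can be computed by skipping to the few words where a choice is made. Second, the transitions share their mistakes: an individual transition may err often, but together they pay at most $\log s$ each, plus $s$ in total. Third, when a state is discovered, the known part of its row already constrains its outgoing transitions. This saves about $\log s!$ mistakes and turns the constant $k$ into $k-1$.

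## 4 Lower Bounds on the Query Complexity

### 4.1 Warm-up: Learners Who Prefer Smaller Automata

The usual preference in automata learning is for fewer states. Such learners need quadratically many examples, however helpful the teacher is.

**Theorem 2.** *For every $s\ge5$ there is $f\in\mathrm{DFA}^k_s$ with the following property. Every sample of $f$ with at most $s^2/144$ words is consistent with a DFA that has fewer states than $f$. Hence every ranking that prefers fewer states needs more than $s^2/144$ counterexamples on $f$.*

The smaller DFA is obtained by merging two states. The bound therefore also applies to learners such as RPNI, which merge states until every further merge would accept a negative example.

### 4.2 Arbitrary Rankings and Learners

**Theorem 3.** *For $s\ge4$, let $D=(k-1)s(\log s-\log\log s-2)$.*

1. *For every ranking on any class containing $\mathrm{DFA}^k_s$, some $f\in\mathrm{DFA}^k_s$ needs at least $D$ labeled words to become the unique most preferred consistent hypothesis.*
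2. *For every learner with characteristic samples for $\mathrm{DFA}^k_s$, some target needs at least $D/2$ words, and some target needs $\Omega(ks^2\log s)$ letters.*
3. *Every deterministic learner who receives smallest counterexamples needs at least $D$ of them on some target in $\mathrm{DFA}^k_s$.*

Part 1 does not depend on how the labels are obtained, so it covers improper queries and membership queries. Theorems 2 and 3 are proved in Appendix C. Combining Theorems 1 and 3 gives the value sought in [5].

**Corollary 4.** *For every $k\ge2$, $\ \text{LwEQ-TD}(\mathrm{DFA}^k_s)=(k-1+o(1))\,s\log s$ as $s\to\infty$. This value is attained by a polynomial-time learner and teacher.*

## 5 Consequences for the LfS Paradigm and for Other Classes

**Characteristic samples.** By Theorem 1, the labeled set $\mathrm{Err}(f)$ is a characteristic sample, and it can be computed by simulating the interaction.

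**Corollary 5.** *There is a deterministic polynomial-time learner, always consistent with its sample, for which every $s$-state DFA has a characteristic sample with at most $(k-1)s\log s+4s$ words and $O(ks^2\log s)$ letters. The sample is computable in polynomial time.*

By Theorem 3, the number of words is optimal within a factor $2+o(1)$, and the number of letters is optimal within a constant factor.

**Prediction.** Suppose the labels of an unknown $s$-state language are revealed in increasing order. Predicting with $P_f$ makes at most $(k-1)s\log s+4s$ mistakes over the whole infinite sequence. Each prediction evaluates $h_Z$, where $Z$ holds the past mistakes, so it takes time polynomial in $k$, $s$, and the word length. The shattered set in Appendix C forces $D$ mistakes on any deterministic predictor.

**NFAs and CFGs.** For the other two classes named in [5], the order of LwEQ-TD follows from simple arguments, given in Appendix D. Let $\mathrm{NFA}^k_s$ be the class of languages of $s$-state NFAs with one initial state and no empty moves. Let $\mathrm{CFG}^k_s$ be the class of languages of grammars in Chomsky normal form with $s$ nonterminals and no empty rule.

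**Theorem 6.** *For $s\ge5$,*
$$(k-1)\lfloor s/2\rfloor^2\le\text{LwEQ-TD}(\mathrm{NFA}^k_s)\le ks^2+s,$$
$$\lfloor (s-2)/3\rfloor^3\le\text{LwEQ-TD}(\mathrm{CFG}^k_s)\le s^3+ks.$$

Neither class can be taught to a global learner in polynomial time. Each contains pairs of languages that differ only on words of superpolynomial length [13], and teaching the less preferred member of such a pair requires one of these words.

## 6 Concluding Discussions

For the classes studied in [5], best-case counterexamples sharply reduce the number of queries. For DFAs, the number stays at the order $s\log s$ already achievable with random counterexamples. The teacher's help is instead computational: it lets a polynomial-time learner meet the information-theoretic optimum. Doing so requires giving up the preference for smaller automata.

Some questions remain. Our bounds on LwEQ-TD differ by $O(ks\log\log s)$, and our bounds on characteristic samples differ by a factor of two. The best-case lower bounds do not cover the rankings of [5] that depend on the current hypothesis. It would also be interesting to extend Theorem 1 to tree automata, and so to grammars taught with parse trees.

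## A List of Appendices

- Appendix B proves Theorem 1.
  - Appendix B.1 gives the basic properties of novel words.
  - Appendix B.2 bounds the number of mistakes.
  - Appendix B.3 gives the polynomial-time algorithm.
  - Appendix B.4 combines these results.
- Appendix C proves Theorems 2 and 3.
- Appendix D proves Theorem 6.

## B An Efficient Learner with Optimal Query Complexity (Section 3)

### B.1 Novel Words

In this subsection $f$ is any language, not necessarily regular.

**Lemma B.1.**

1. *$Q_x$ is prefix-closed.*
2. *Matching at time $x$ is transitive, and every word outside $Q_x$ is matched by a word in $Q_x$.*
3. *If $x\le y$, a match at time $y$ is also a match at time $x$. Hence $Q_x\subseteq Q_y$. Moreover, $\bigcup_xQ_x=Q(f)$.*

*Proof.* (1) If $q$ matches $w$, then $qa$ matches $wa$ for every letter $a$.

(2) Suppose $q$ matches $u$ and $u$ matches $w$. If $wv<x$, then $uv<x$, so $f(qv)=f(uv)=f(wv)$. This proves transitivity. It follows that the smallest word matching a given word is novel.

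(3) The string $\rho_x(w)$ is a prefix of $\rho_y(w)$, which gives the first two claims. A word outside $Q(f)$ has the same row as a smaller word, so it is never novel. A word in $Q(f)$ differs in its row from each of the finitely many smaller words. It is novel once all these differences are known. ∎

**Lemma B.2.** *Let $x=wv$ have owner $w$.*

1. *A nonempty word $y<x$ has context $\kappa(x)$ if and only if $y=uv$, where $u$ is the owner of $y$ and $u$ matches $w$ at time $x$.*
2. *$P_f(x)=f(qv)$ for some $q\in Q_x$ that matches $w$ at time $x$.*

*Proof.* (1) The context $\kappa(x)$ lists $f(wv')$ for all $v'<v$. Its length therefore determines $v$. So a word $y$ with the same context has the form $uv$, where $u$ is its owner. For such a word, $y<x$ means $u<w$, and equality of contexts means that $f_u$ and $f_w$ agree below $v$. Together these say that $u$ matches $w$ at time $x$.

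(2) In both cases of Definition 3.2, $P_f(x)=f(uv)$ for some $u$ that matches $w$. If $u$ is novel, take $q=u$. Otherwise take a novel $q$ that matches $u$. Then $q$ matches $w$, and $f(qv)=f(uv)$ because $uv<x$. ∎

**Lemma B.3.** *If $x\notin\mathrm{Err}(f)$, then $Q_{x^+}=Q_x$. Consequently, if all mistakes of $f$ are smaller than $y$, then $Q_x=Q_y$ for all $x\ge y$, and $f$ is regular with $|Q_y|$ states.*

*Proof.* For $x=\varepsilon$, both sets equal $\{\varepsilon\}$. Otherwise let $x=wv$ have owner $w$. Between times $x$ and $x^+$, only the prefixes of $x$ gain a new entry in their known row. So only they can become novel.

The prefixes shorter than $w$ are already novel. The word $q$ of Lemma B.2(2) satisfies $f(qv)=f(wv)$, so it still matches $w$ at time $x^+$. Thus $w\notin Q_{x^+}$, and prefix-closure excludes the longer prefixes of $x$. The last claim follows from Lemma B.1(3). ∎

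### B.2 The Number of Mistakes

We now prove Eq. (1). Let $f$ have $s$ states and put $Q=Q(f)$. For a finite binary string $\alpha$, let $n(\alpha)$ be the number of $q\in Q$ whose row begins with $\alpha$. Give each word $x\ne\varepsilon$ the cost
$$\lambda(x)=\log\frac{n(\kappa(x))}{n(\kappa(x)f(x))}\ \ge0 .$$
Here $\kappa(x)f(x)$ is the context followed by the label of $x$. It is a prefix of the row of the owner of $x$, so the denominator is positive. Let $\Lambda=\sum_{x\ne\varepsilon}\lambda(x)$.

**Step 1: the costs pay for the mistakes.** We claim that
$$|\mathrm{Err}(f)|\le s+\Lambda. \tag{2}$$

Call $\alpha$ *branching* if $n(\alpha0)$ and $n(\alpha1)$ are both positive. There are $s$ distinct rows, so there are $s-1$ branching strings.

By Lemma B.2(2), each of $P_f(x)$ and $f(x)$ is the entry that follows $\kappa(x)$ in some row. Hence every mistake $x\ne\varepsilon$ has a branching context. The word $\varepsilon$ and the first word with each branching context account for at most $s$ mistakes.

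Pair every other mistake $x$ with the preceding word $y$ that has the same context $\alpha$. Then $f(y)=P_f(x)\ne f(x)$, so
$$\lambda(x)+\lambda(y)=\log\frac{(n(\alpha0)+n(\alpha1))^2}{n(\alpha0)\,n(\alpha1)}\ge2 .$$
Each word lies in at most two pairs, once as $x$ and once as $y$. So there are at most $\Lambda$ pairs, which proves Eq. (2).

**Step 2: the costs telescope along each transition.** For $u\in Q$, let $\beta(u)$ be the first time at which $u$ is novel, and let
$$\alpha_u=\rho_{\beta(u)}(u)$$
be the part of its row known at that time. For $w\notin Q$, set $\beta(w)=\infty$.

Every owner has the form $w=ua$ with $u\in Q$ and $a\in A$. By prefix-closure, $\beta(u)\le\beta(w)$. The word $w$ owns exactly the words $wv$ with
$$\beta(u)\le wv<\beta(w).$$
Their contexts are consecutive prefixes of $f_w$, starting with $\rho_{\beta(u)}(w)$. If $w\in Q$, their costs therefore sum to
$$\log n(\rho_{\beta(u)}(w))-\log n(\alpha_w).$$
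If $w\notin Q$, they sum to $\log n(\rho_{\beta(u)}(w))$, since $n=1$ on all sufficiently long prefixes of a row. Every word in $Q\setminus\{\varepsilon\}$ occurs exactly once as $ua$. Hence
$$\Lambda=\sum_{u\in Q}\log\prod_{a\in A}n\big(\rho_{\beta(u)}(ua)\big)\;-\sum_{u\in Q\setminus\{\varepsilon\}}\log n(\alpha_u). \tag{3}$$

This already gives $\Lambda\le ks\log s$. The next two steps give the sharp constant.

**Step 3: each product counts the possible descriptions of a state.** Let $\Omega=\{0,1\}\times Q^A$, a set of size $2s^k$. An element $\omega=(e,(q_a)_{a\in A})$ specifies a label and $k$ successor states. It defines a sequence $L_\omega$, indexed like a row, by
$$L_\omega(\varepsilon)=e,\qquad L_\omega(av)=f(q_av).$$
Let $N(\alpha)$ be the number of $\omega\in\Omega$ for which $L_\omega$ begins with $\alpha$. For $u\in Q$, put $r_u=N(\alpha_u)/n(\alpha_u)$.

Let $u\ne\varepsilon$. Then $u<\beta(u)$, so $\alpha_u$ is nonempty. It lists $f(u)$ and the values $f(uav)$ with $uav<\beta(u)$. Thus $L_\omega$ begins with $\alpha_u$ exactly when $e=f(u)$ and, for each $a$, the row of $q_a$ begins with $\rho_{\beta(u)}(ua)$. The product for $u$ in Eq. (3) is therefore $N(\alpha_u)$.

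For $u=\varepsilon$, we have $\beta(\varepsilon)=\varepsilon$ and all known rows are empty. The product is $s^k$, while $r_\varepsilon=2s^k/s$. Substituting into Eq. (3) gives
$$\Lambda=\log s-1+\log\prod_{u\in Q}r_u. \tag{4}$$

**Step 4: a maximal inequality.** Fix $\tau>0$ and let $U=\{u\in Q:r_u\ge\tau\}$. Let $\gamma_1,\dots,\gamma_m$ be the distinct prefix-minimal strings in $\{\alpha_u:u\in U\}$. The row of each $u\in U$ begins with some $\gamma_j$, and no sequence begins with two of them. Therefore
$$|U|\le\sum_jn(\gamma_j)\le\frac1\tau\sum_jN(\gamma_j)\le\frac{2s^k}{\tau}.$$
So the $i$-th largest of the numbers $r_u$ is at most $2s^k/i$, and
$$\prod_{u\in Q}r_u\le\frac{(2s^k)^s}{s!}.$$

Together with Eqs. (2) and (4), this is the first inequality in Eq. (1). The second follows from $s!\ge(s/e)^s$, $\ \log e<3/2$, and $\log s-1\le s/2$. ∎

### B.3 Computing the Most Preferred Automaton

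We use two standard operations on DFAs.

- The smallest word that distinguishes two states is found by breadth-first search on pairs of states. In an $m$-state DFA, this word has length at most $m-2$ if it exists.
- The label of a single word $x$ can be reset by adding $|x|+1$ states, one for each prefix of $x$.

**Lemma B.4.** *Suppose we are given $x$ and a DFA $M$ that agrees with $f$ below $x$. Then we can test matching at time $x$, and compute $Q_x$ and $P_f(x)$, in polynomial time. Moreover, $|Q_x|$ is at most the number of states of $M$.*

*Proof.* These objects are the same for $f$ and for the language of $M$. The bound on $|Q_x|$ then follows from Lemma B.1(3).

For $q<w$, find the smallest $v$ with $M(qv)\ne M(wv)$. Then $q$ matches $w$ if and only if no such $v$ exists or $wv\ge x$.

To compute $Q_x$, start from $\varepsilon$ and examine the one-letter extensions of the novel words found so far, in increasing order. Keep a word if no smaller novel word matches it. This is correct by Lemma B.1(1) and (2).

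Now let $x=wv$ have owner $w$. The owner of any earlier word lies in $Q_xA$. By Lemma B.2(1), we find all earlier words with context $\kappa(x)$ as follows. For each $u\in Q_xA$ that matches $w$, compute $Q_{uv}$ and check whether $u$ owns $uv$. If no $u$ passes, Definition 3.2 uses the smallest word matching $w$, which lies in $Q_x$. In either case the required label is below $x$ and can be read from $M$. ∎

**Lemma B.5.** *Let $y\ne\varepsilon$, and let $h$ be a language all of whose mistakes are smaller than $y$. Suppose we are given $y$ and a DFA $M_0$ that agrees with $h$ below $y$. Then the minimal DFA of $h$ has no more states than $M_0$ and can be computed in polynomial time.*

*Proof.* Matching and novelty refer to $h$. By Lemma B.3, the set $Q=Q_y$ equals $Q_x$ for all $x\ge y$, and $h$ has $|Q|$ states. Lemma B.4 bounds this number by the size of $M_0$.

Let $F=QA\setminus Q$. For $w\in F$, let $C_y(w)$ be the nonempty set of words in $Q$ that match $w$ at time $y$. Every word outside $Q$ factors uniquely as $wv$ with $w\in F$. We repeat the following steps.

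1. Compute the sets $C_y(w)$ from $M_0$.
2. Build a DFA $M$ with state set $Q$ and initial state $\varepsilon$. State $q$ has label $h(q)$, which is known because $q<y$. On letter $a$, state $q$ moves to $qa$ if $qa\in Q$, and to $\min C_y(qa)$ otherwise.
3. Find the smallest word $z=wv$, with $w\in F$, such that $M(qv)\ne M(q'v)$ for some $q,q'\in C_y(w)$. If there is none, output $M$.
4. Compute $P_h(z)$ from $M$. Let $M_0$ be $M$ with the label of $z$ set to this value, and replace $y$ by $z^+$.

*Claim: $M$ agrees with $h$ below $z$, and everywhere if $z$ does not exist.*

We use induction on the word $x$. The claim is immediate for $x\in Q$. Otherwise write $x=wv$ with $w\in F$.

There is some $q\in C_y(w)$ with $h(x)=h(qv)$. If $x<y$, every $q\in C_y(w)$ has this property. If $x\ge y$, then $w$ owns $x$ and $h(x)=P_h(x)$, so Lemma B.2(2) provides such a $q$ in $C_x(w)\subseteq C_y(w)$.

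Put $q_0=\min C_y(w)$. Then
$$h(x)=h(qv)=M(qv)=M(q_0v)=M(x).$$
The second equality is the induction hypothesis, since $qv<x$. The third holds by the choice of $z$. The fourth holds because $w$ leads $M$ to the state $q_0$. This proves the claim.

Thus any DFA output in step 3 is correct. It is minimal because it has $|Q|$ states.

Suppose that $z=wv$ exists, with witnesses $q$ and $q'$. The claim gives $h(qv)\ne h(q'v)$, so one of these values differs from $h(z)$. The corresponding witness matches $w$ at time $y$ but not at time $z^+$. Hence $z\ge y$ and $C_{z^+}(w)\subsetneq C_y(w)$.

Since $z\ge y$, we have $h(z)=P_h(z)$. By the claim and Lemma B.4, step 4 therefore produces a DFA that agrees with $h$ below $z^+$, as the next iteration requires.

The sum $\sum_{w\in F}|C_y(w)|$ is at most $k|Q|^2$, and it decreases in each iteration. Step 3 needs one search for a distinguishing word per pair of states. Also $|z|\le2|Q|$, so all words and automata stay polynomial in size. ∎

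### B.4 Proof of Theorem 1

*Part 1.* Define $h_Z$ by recursion along the order on words. If $x$ occurs in $Z$, let $h_Z(x)$ be its label. Otherwise let $h_Z(x)=P_{h_Z}(x)$.

Any other language consistent with $Z$ first differs from $h_Z$ at a word outside $Z$. There $h_Z$ agrees with the prediction, so $h_Z$ is strictly preferred.

Let $x_1<\dots<x_r$ be the words of $Z$, and let $Z_i$ consist of the first $i$ examples. The language $h_{Z_0}$ is empty, because the first prediction is $0$ and every later one copies an earlier label. The language $h_{Z_i}$ agrees with $h_{Z_{i-1}}$ below $x_i$, and all its mistakes are smaller than $x_i^+$. So we obtain its minimal DFA by resetting the label of $x_i$ and applying Lemma B.5. This adds at most $|x_i|+1$ states. Hence $h_Z$ is regular and is computed in polynomial time.

*Part 2.* All mistakes of $h_Z$ occur in $Z$, so $h_Z=f$ requires $Z$ to contain $\mathrm{Err}(f)$. Conversely, if $Z$ contains $\mathrm{Err}(f)$, then $f$ satisfies the recursion that defines $h_Z$. Eq. (1) was proved in Appendix B.2.

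*Part 3.* Let $x_1<\dots<x_r$ now be the words of $\mathrm{Err}(f)$, and let $Z_i$ consist of the first $i$ of them, labeled by $f$. For $i<r$, the recursion shows that $h_{Z_i}$ agrees with $f$ below $x_{i+1}$ and differs from it at $x_{i+1}$. So $x_{i+1}$ is the smallest counterexample to $h_{Z_i}$.

The first query has one state. For $i\ge1$, any DFA for $f$ agrees with $h_{Z_i}$ below $x_i^+$, so Lemma B.5 shows that $h_{Z_i}$ has at most $s$ states. The teacher finds each counterexample by distinguishing the two initial states in the disjoint union of the query and the target. This word has length at most $2s-2$. The time bound follows from parts 1 and 2. ∎

## C Lower Bounds on the Query Complexity (Section 4)

*Proof of Theorem 2.* Fix two letters $a\neq b$. Let $m\ge1$ be the largest integer with $3\cdot2^m-1\le s$, so that $2^m>s/6$. Let $f$ be the language $\{uu:u\in\{a,b\}^m\}$. Viewed as languages, its rows are:

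- one row with at least two words for each of the $2^m-1$ words over $\{a,b\}$ shorter than $m$, and these rows are distinct;
- the $2^{m+1}-1$ singletons $\{v\}$ with $v\in\{a,b\}^*$ and $|v|\le m$;
- the empty row.

So $f$ has $3\cdot2^m-1$ states.

Take $u,v\in\{a,b\}^{m-1}$. The states $\{au\}$ and $\{bv\}$ are reached only by the words $au$ and $bv$, respectively. Merge them, keeping the $a$-transition of the first and the $b$-transition of the second. The new DFA has one state fewer, and it differs from $f$ exactly on the two words $aubv$ and $bvau$.

These pairs of words are disjoint for different $(u,v)$. A sample that excludes all smaller DFAs therefore has at least $4^{m-1}>s^2/144$ words. ∎

**Lemma C.1.** *Let $W$ be a finite set of words such that every subset of $W$, viewed as a language, belongs to $\mathcal H$.*

1. *For every ranking, there is a target $f\subseteq W$ that is the unique most preferred consistent hypothesis only if the sample contains all of $W$.*
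2. *If each $f\subseteq W$ has a characteristic sample $T(f)$, then each $x\in W$ occurs in $T(f)$ for at least half of these targets.*
3. *Every deterministic learner needs at least $|W|$ smallest counterexamples on some $f\subseteq W$.*

*Proof.* (1) Take a least preferred $f\subseteq W$. For each $x\in W$, the language obtained by flipping $f(x)$ is at least as preferred as $f$. Only the word $x$ can exclude it.

(2) Let $f,f'\subseteq W$ differ only at $x$. If $x$ occurs in neither $T(f)$ nor $T(f')$, then $T(f)\cup T(f')$ is a sample of both languages. The learner would have to output both, which is impossible.

(3) An adversary labels all words outside $W$ by $0$ and fixes the labels of $W$ in increasing order. Let $x$ be the first word whose label is not yet fixed. If the query errs below $x$, the adversary returns its smallest error. Otherwise it gives $x$ the label opposite to the query's and returns $x$. Each round fixes at most one label, and every answer is the smallest counterexample for the final target. ∎

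*Proof of Theorem 3.* Fix a letter $a$. Put $m=\lfloor\log(s/\log s)\rfloor$ and $t=s-2^m$, and let
$$W=\{a^ib\,a^j:\ 0\le i<t,\ \ b\in A\setminus\{a\},\ \ 0\le j<m\}.$$
We show that every $f\subseteq W$ has an $s$-state DFA.

Use one state for each set $J\subseteq\{0,\dots,m-1\}$. It is accepting if $0\in J$. It moves on $a$ to $\{j-1:j\in J,\ j>0\}$, and on every other letter to $\emptyset$. Thus state $J$ accepts exactly $\{a^j:j\in J\}$.

Add rejecting states $p_0,\dots,p_{t-1}$, with $p_0$ initial. On $a$, state $p_i$ moves to $p_{i+1}$, where $p_t$ means $\emptyset$. On $b\ne a$, it moves to $\{j:a^iba^j\in f\}$. This DFA accepts $f$.

Since $t\ge s-s/\log s$ and $m\le\log s$, we have
$$|W|=(k-1)tm\ge(k-1)s(m-1)\ge D.$$
The words of $W$ have total length at least $(k-1)mt^2/2=\Omega(ks^2\log s)$. The three claims now follow from Lemma C.1. For the second, average over the targets $f\subseteq W$. ∎

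## D NFAs and CFGs (Section 5)

*Proof of Theorem 6.* The upper bounds use the halving argument of [7, 11]. For a finite class $\mathcal H$, predict $f(x)$ by a majority vote among the members of $\mathcal H$ that agree with $f$ below $x$. Each mistake at least halves the set of voters, so $f$ has at most $\log|\mathcal H|$ mistakes.

Rank $\mathcal H$ as in Definition 3.3, using this predictor. A wrong query is preferred to the target, so its smallest counterexample is a mistake of the target. No counterexample repeats, and hence $\text{LwEQ-TD}(\mathcal H)\le\log|\mathcal H|$. Finally, there are at most $2^{ks^2+s}$ NFAs and at most $2^{s^3+ks}$ grammars.

For the lower bounds we apply Lemma C.1(1).

*NFAs.* Let $m=\lfloor s/2\rfloor$. Take two paths of $a$-transitions, $p_0\to\dots\to p_{m-1}$ and $r_{m-1}\to\dots\to r_0$. Let $p_0$ be initial and let $r_0$ be the only accepting state. For $b\ne a$, adding a $b$-transition from $p_i$ to $r_j$ adds exactly the word $a^iba^j$. So every subset of these $(k-1)m^2$ words is in the class.

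*CFGs.* Let $m=\lfloor(s-2)/3\rfloor$. Use the nonterminals $U$, $V$, and $B_i,C_i,S_i$ for $1\le i\le m$, with start symbol $S_1$. Take the rules
$$U\to a,\quad V\to b,\quad B_1\to UV,\quad B_{i+1}\to UB_i,\quad C_i\to VB_i,\quad S_i\to US_{i+1},$$
for all indices in range. Adding the rule $S_i\to C_jB_l$ adds exactly the word $a^{i-1}ba^jba^lb$. So every subset of these $m^3$ words is in the class. ∎
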